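# Which Edges Can Local Clustering See?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Denoising by local clustering decides whether a neighborhood contains an edge by splitting its intensities into two groups and comparing the between-group and within-group variability. Under Gaussian noise, and in large neighborhoods, this ratio tends to $\kappa=2/(\pi-2)$ where the image is flat. We determine exactly which neighborhoods with two intensity levels give a larger limit. If the smaller region occupies a proportion $p\ge(3-\sqrt3)/6\approx0.211$ of the neighborhood, every jump does, however faint. Otherwise there is a unique positive critical contrast, and every jump below it makes the neighborhood look *less* clustered than pure noise. Wherever an edge gives a limit of at least $\kappa$, that limit increases strictly with contrast and with balance. These results hold whatever the shapes of the two regions. We also find the power against vanishing jumps, and show that a threshold depending on the group sizes removes the blind region asymptotically.

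*Key Words:* Clustering, edge detection, image denoising, jump regression analysis, normal mixture, separation measure, two-means.

## 1 Introduction

Methods that preserve edges by estimating them usually need the edge curves to be simple. Mukherjee and Qiu (2015) avoided this requirement by clustering the intensities in a neighborhood into two groups. They accept the split when the ratio $T$ of between-group to within-group variability exceeds a threshold above its pure-noise limit $\kappa\approx1.752$. Their Theorem 1(ii) gives a condition on the jump size that is meant to ensure acceptance. It is natural to ask which edges this rule actually sees. In particular, does the presence of an edge always increase $T$?

The same ratio has a long history. It is equivalent to the separability measure of Otsu (1979), the test statistic of Engelman and Hartigan (1969), and the univariate cluster index of SigClust (Liu et al. 2008). Hartigan (1978) derived its limiting distribution. Less is known about its power. Chakravarti et al. (2019) analyzed mixtures with equal weights, using symmetric cluster centers. Helgeson and Bair (2016) allowed unequal weights, but assumed that the clustering recovers the true labels. Keefe and Marron (2023) explained the loss of power for unbalanced clusters geometrically, illustrated it by examples, and proposed a weighted index. To our knowledge, the boundary between the mixtures that are detected and those that are not has not been determined, even in one dimension.

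This paper determines that boundary for two normal components with a common variance. As a toy example, center a large neighborhood at the tip of a wedge. If the angle is $90^\circ$, the limit of $T$ exceeds $\kappa$ at every contrast. If it is $60^\circ$, the limit first drops below $\kappa$ as the contrast grows, and then crosses $\kappa$ exactly once. The dividing angle is about $76.1^\circ$.

The corresponding proportion $(3-\sqrt3)/6$ is familiar as the point where the excess kurtosis of a two-point distribution changes sign (cf., Peña and Prieto 2001). This accounts for infinitesimal jumps. The main work is to control all contrasts, and the conclusion is special to two levels: with three levels, raising the contrast can hide a visible pattern.

Section 2 sets up the problem and describes a modified statistic. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. The Appendix contains the proofs.

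## 2 Methodology

### 2.1 The model and the separation measure

We observe $\xi_{ij}=f(i/n,j/n)+\varepsilon_{ij}$, for $1\le i,j\le n$, with i.i.d. $N(0,\sigma^2)$ errors. Consider the $m$ pixels within distance $h_n$ of a given pixel. A cut $s$ separates those with $\xi_{ij}\le s$ from the others. Let $T_s$ be the between-group sum of squares divided by the within-group sum of squares, and let $T=\max_sT_s$. An edge is declared if $T>u$, where $u\ge\kappa$.

Fix $d_{\max}<\infty$ and a sequence $\zeta_n\to0$. A pixel has *type* $(p,d)$, with $0\le p\le1/2$ and $0\le d\le d_{\max}$, if its neighborhood divides into two sets of $pm$ and $(1-p)m$ pixels, on which $f$ is within $\zeta_n$ of two constants that differ by $d\sigma$. The two sets can have any shapes. Flat neighborhoods have type $(0,0)$. If $f$ is uniformly continuous on each of finitely many regions and $h_n\to0$, then, for suitable $d_{\max}$ and $\zeta_n$, every neighborhood meeting at most two regions has a type.

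### 2.2 The population version

For a random variable $X$ with finite variance, define
$$\mathcal W(X)=\min_{c_1,c_2}E\min_{j}(X-c_j)^2,\qquad \mathcal B(X)=\operatorname{Var}X-\mathcal W(X).$$
Then $T$ equals $\mathcal B/\mathcal W$ for the empirical distribution of the neighborhood. Writing the centers as $s\pm t$ and minimizing over $t$ gives
$$\mathcal W=\min_s\operatorname{Var}|X-s|,\qquad \mathcal B=\max_s\{(E|X-s|)^2-(s-EX)^2\}.\tag{1}$$
The folded variance in (1) also underlies the unimodality test of Siffer et al. (2018). Optimizing over partitions instead gives
$$\mathcal B=\sup_{\mathcal E}\ \operatorname{Cov}(X,\mathbf 1_{\mathcal E})^2/\operatorname{Var}\mathbf 1_{\mathcal E},\tag{2}$$
where $\mathcal E$ ranges over events of probability strictly between 0 and 1.

Let $Z\sim N(0,1)$ and $Y\sim\text{Bernoulli}(p)$ be independent. For $X=Z+dY$, put
$$\tau(p,d)=\mathcal B/\mathcal W,\qquad R(p,d)=\mathcal B/\operatorname{Var}X=\tau/(1+\tau).$$
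Throughout, $q=1-p$, $v=pq$, $r=2/\pi$ and $p_0=(3-\sqrt3)/6$. Thus $R(p,0)=r$, $\tau(p,0)=\kappa$, and $v=1/6$ at $p=p_0$.

### 2.3 A modification

The rule $T>u$ holds all cuts to one standard, although unbalanced cuts of pure noise score less than balanced ones. Let $\alpha_s$ be the proportion of pixels below the cut, and let $I(\alpha)=\phi(\Phi^{-1}(\alpha))$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. Define
$$U=\max\Big[0,\ \max_s\Big\{\sqrt{\alpha_s(1-\alpha_s)\,T_s/(1+T_s)}-I(\alpha_s)\Big\}\Big].$$
This compares each cut with a cut of the same proportions in pure noise. It uses only quantities already computed for $T$. Similar comparisons of integrated distribution functions are used in normality testing (Klar 2001).

## 3 Some Statistical Properties

Our main result describes the whole set of visible edges.

**Theorem 1.** *Let $0<p\le1/2$ and $d>0$.*

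*(i) Suppose that $\tau(p,d)\ge\kappa$. If $p\le p'\le1/2$, $d\le d'$ and $(p',d')\ne(p,d)$, then $\tau(p',d')>\tau(p,d)$.*

*(ii) For each $u\ge\kappa$ there is a critical contrast $d_u(p)\in[0,\sqrt{u/(pq)}\,]$ such that $\tau(p,d)-u$ has the sign of $d-d_u(p)$. The function $d_u$ is continuous, and it is strictly decreasing where it is positive. Moreover,*
$$d_\kappa(p)=0\quad\text{if and only if}\quad p\ge p_0 .$$

*(iii) The critical contrasts satisfy*
$$d_\kappa(p)^2\sim\frac{540\sqrt3}{5\kappa-3}\,(p_0-p)\ \text{ as }p\uparrow p_0,\qquad d_u(p)^2\sim\frac up\ \text{ as }p\downarrow0 .$$

We call $\{(p,d):p>0,\ 0<d<d_\kappa(p)\}$ the *blind region*. The next theorem carries Theorem 1 over to images.

**Theorem 2.** *Assume the model of Section 2.1, with $h_n\to0$ and $(nh_n)^2/\log n\to\infty$. Then the following hold almost surely.*

*(i) $T-\tau(p,d)\to0$, uniformly over all pixels that have a type $(p,d)$. In particular, for large $n$, $T<\kappa$ at every pixel whose type lies in a given compact subset of the blind region.*

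*(ii) Let $\delta_n\to0$ sufficiently slowly. For large $n$, $U\le\delta_n$ at every pixel of type $(0,0)$, and $U>\delta_n$ at every pixel whose type lies in a given compact subset of $(0,1/2]\times(0,d_{\max}]$.*

Theorem 2(i) shows that Theorem 1(ii) of Mukherjee and Qiu (2015) needs a condition on $p$. Since $d_\kappa(p)\to\infty$ as $p\to0$, a jump of any given size is missed at the tip of a sufficiently sharp wedge. If their bound $4\kappa\sigma^2$ is read as a bound on the squared jump, it agrees with the sufficient condition $d^2>u/(pq)$ at $p=1/2$ and $u=\kappa$.

We next consider vanishing jumps. Let $z$ be the upper $\alpha_0$ quantile of $N(0,1)$, put $\widehat R=T/(1+T)$, and declare an edge when $\sqrt m(\widehat R/r-1)>z\sqrt{2\pi-6}$.

**Theorem 3.** *Suppose that $f$ takes two values in a neighborhood of $m\to\infty$ pixels, with contrast $d_m$ and proportion $p_m\to p\in(0,1/2]$. Fix $\theta\ge0$. The probability of declaring an edge tends to $\Phi(L/\sqrt{2\pi-6}-z)$, where*

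*(i) $L=v(6v-1)\theta^4/12$, if $d_m=\theta m^{-1/8}$;*

*(ii) $L=(5\kappa-3)\theta^6/19440$, if $d_m=\theta m^{-1/12}$ and $p_m=p_0+O(m^{-1/2})$.*

The test therefore has asymptotic level $\alpha_0$. Its detection rate is $m^{-1/8}$ above $p_0$ and $m^{-1/12}$ at $p_0$. Below $p_0$, its limiting power in (i) is smaller than its level whenever $\theta>0$.

Extra color channels do not remove the blind region. For a random vector, define $\mathcal B$ as in Section 2.2, using squared Euclidean distances and the total variance.

**Corollary 1.** *Let $\mathbf X=\mathbf Z+Y\boldsymbol\delta$, where $\mathbf Z\sim N(0,\Sigma)$ is independent of $Y$, $\Sigma$ is positive definite, $0<p\le1/2$, and the dimension is arbitrary. Put $d^2=\boldsymbol\delta^\top\Sigma^{-1}\boldsymbol\delta$, and let $\mathbf G$ be normal with the same covariance as $\mathbf X$. If $d\le d_\kappa(p)$, then $\mathcal B(\mathbf X)\le\mathcal B(\mathbf G)$. If $d>d_\kappa(p)$ and $\boldsymbol\delta$ is a leading eigenvector of $\Sigma$, then $\mathcal B(\mathbf X)>\mathcal B(\mathbf G)$.*

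This is the population comparison on which SigClust is based. With spherical noise, $d_\kappa$ is its exact boundary in every dimension.

## 4 Numerical Examples

Table 1 translates $p\ge p_0$ into geometry. Its entries come from area formulas, not from simulations.

**Table 1:** Conditions for the limit of $T$ to exceed $\kappa$ at every contrast. The feature is assumed to be the smaller of the two regions.

| Position of the pixel | Proportion $p$ | Approximate condition |
|---|---|---|
| At distance $th_n$ from a straight edge | $(\arccos t-t\sqrt{1-t^2})/\pi$ | $t\le0.47$ |
| At the tip of a wedge of angle $t$ degrees | $t/360$ | $t\ge76.1$ |
| On the axis of a line of width $2th_n$ | $2(\arcsin t+t\sqrt{1-t^2})/\pi$ | $t\ge0.167$ |
| At the center of a spot of radius $th_n$ | $t^2$ | $t\ge0.46$ |

Thus the rule is blind to faint sharp corners, thin lines and small spots.

Theorem 1(i) fails for three levels. Let the signal take the values $-d,0,d$ in proportions $0.2,0.6,0.2$. Its kurtosis is $2.5$, so by expansion (A.9) below, $\mathcal B/\mathcal W>\kappa$ for small $d>0$. As $d\to\infty$, the ratio tends to that of the noiseless signal, which is $0.25/0.15=5/3<\kappa$. This pattern is visible when faint and invisible when strong.

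## 5 Concluding Remarks

For two intensity levels in Gaussian noise, the separation test sees exactly the edges above one curve in the $(p,d)$ plane. For $u=\kappa$, that curve reaches zero contrast at $p_0$.

The results concern the test, and not the error of the final denoised image, which also depends on the pilot variance check and the similarity weights of Mukherjee and Qiu (2015). We have maximized over all cuts. Searching a grid of cuts can only lower $T$, so the blind region persists for that implementation. Small neighborhoods, other noise distributions, and the finite-sample choice of $\delta_n$ require further study.

## Appendix: Proofs

### A.1 Three lemmas

Define
$$k(x)=e^{-x^2/2},\qquad \ell(x)=\int_0^1k(xt)\,dt,\qquad g=k+x^2\ell .$$
Then $E|Z+x|=\sqrt r\,g(x)$, $g'=x\ell$ and $x\ell'=k-\ell$. Also put
$$D=g^2-1-x^2,\qquad e=1-gk,\qquad V(x)=\operatorname{Var}|Z+x|=1+x^2-rg^2 .$$

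**Lemma 1.** *On $x>0$:*

*(a) $V'>0$, or equivalently $rg\ell<1$;*

*(b) $e>0$, and $D/x^2$ is increasing;*

*(c) $\ell/k$ is increasing and exceeds $1+x^2/3$, and $(3+x^2)\ell^2$ is decreasing;*

*(d) $J:=D-e\,(g-1)/(1-k)\le x^6/180$.*

*Proof.* (a) With $N=Z+x$, we have
$$V'/2=x(1-rg\ell)=\operatorname{Cov}(|N|,\operatorname{sgn}N)=\operatorname{Cov}(|N|,\tanh(x|N|))>0 .$$

(b) We have $e(0)=0$, $e'=xk(g-\ell)>0$ and $(D/x^2)'=2e/x^3$.

(c) The first two claims follow from $\ell/k=\int_0^1\exp\{x^2(1-t^2)/2\}\,dt$. The derivative of $(3+x^2)\ell^2$ is $(2\ell/x)\{(3+x^2)k-3\ell\}<0$.

(d) Direct algebra gives $J/x^2=x^2\ell^2/(1-k)-1-\ell$. Put $y=x^2/2$. The classical identity (cf., Craig 1991)
$$x^2\ell^2=2\int_0^1\frac{1-e^{-y(1+t^2)}}{1+t^2}\,dt$$
is verified by differentiating in $x$. Substituting it gives
$$\frac J{x^2}=\int_0^1\frac{1-e^{-yt^2}}{1+t^2}\Big\{\coth\frac y2-t^2\coth\frac{yt^2}2\Big\}\,dt .$$
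Since $\coth(y/2)=2/y+\sum_{j\ge1}4y/(y^2+4\pi^2j^2)$, the expression in braces is at most
$$(1-t^4)\sum_{j\ge1}\frac{4y}{y^2+4\pi^2j^2}\le\frac{(1-t^4)y}6 .$$
Using $1-e^{-yt^2}\le yt^2$, we obtain $J/x^2\le(y^2/6)\int_0^1t^2(1-t^2)\,dt=x^4/180$. ∎

Now let $X=Z+dY$, with $d>0$ and $0<p\le1/2$. For a cut $s$, write
$$a=s,\qquad b=d-s,\qquad \mu=s-EX=qa-pb .$$
For a function $F$, write $\overline F=qF(a)+pF(b)$. Then $E|X-s|=\sqrt r\,\bar g$, and
$$\operatorname{Var}|X-s|=\overline V+rpq\{g(b)-g(a)\}^2.\tag{A.1}$$

**Lemma 2.** *There is an optimal cut with $0<a\le b$. If $a<b$, then $\mu>0$. If $a=b$, then $p=1/2$.*

*Proof.* The derivative of (A.1) in $s$ is
$$qV'(a)-pV'(b)-2rpq\{g(b)-g(a)\}\{g'(a)+g'(b)\}.$$
It is negative for $s\le0$ and positive for $s\ge d$, so the minimum is attained in $(0,d)$. If $a>b$, exchanging $a$ and $b$ does not increase (A.1). We can therefore take $a\le b$.

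Stationarity in (1) gives $r\bar g\{qa\ell(a)-pb\ell(b)\}=\mu$, which rearranges to
$$\mu\{1-r\bar g\ell(b)\}=r\bar g\,qa\{\ell(a)-\ell(b)\}.$$
By Lemma 1(a), $r\bar g\ell(b)\le rg(b)\ell(b)<1$. Since $\ell$ is strictly decreasing, $\mu$ has the sign of $b-a$. ∎

The next lemma is the central step.

**Lemma 3.** *The function $R(p,\cdot)$ has no local maximum in $(0,\infty)$ with value at least $r$.*

*Proof.* Suppose it has one, with value $R_0=\eta r$, where $\eta\ge1$. Take the cut of Lemma 2. Put $c=1/R_0-1$, so that $0<c\le\pi/2-1<4/7$. By (1) and the identity $pqd^2=\overline{x^2}-\mu^2$, the function
$$\Gamma(a,b)=\bar g^2-\eta\big(1+\overline{x^2}+c\mu^2\big)$$
has a local maximum of value zero at this cut. With $\gamma=\bar g/\eta$, the equations $\Gamma_a=\Gamma_b=\Gamma=0$ read
$$\gamma a\ell(a)=a+c\mu,\qquad \gamma b\ell(b)=b-c\mu,\qquad \gamma\bar g=1+\overline{x^2}+c\mu^2.\tag{A.2}$$
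Multiply the first two equations by $qa$ and $pb$, add them, and subtract the sum from the third. This gives
$$\gamma\bar k=1,\qquad\text{that is,}\qquad \bar g\,\bar k=\eta\ge1.\tag{A.3}$$
Since $gk<1$, the case $a=b$ is impossible. Hence $a<b$ and $\mu>0$. Define
$$\lambda=a/b,\qquad w=c\mu/a,\qquad\beta=3w/b^2 .$$
Then
$$\gamma\ell(a)=1+w,\qquad\gamma\ell(b)=1-\lambda w,\qquad p=\frac{\lambda}{1+\lambda}\Big(1-\frac wc\Big).$$
In particular, $0<w<c$. We derive four inequalities for $(\lambda,w,\beta)$, and then show that they are incompatible.

*Step 1.* By Lemma 1(c), $(3+b^2)(1-\lambda w)^2\le(3+\lambda^2b^2)(1+w)^2$. Collecting the terms in $b^2$ and cancelling a factor $1+\lambda$ gives
$$\beta\ge\beta_1(\lambda),\qquad\text{where }\ \beta_1(t)=\frac{1-t-2tw}{2+(1-t)w}.\tag{A.4}$$

*Step 2.* By (A.3), $\gamma k(a)>1$. Hence $1+w>\ell(a)/k(a)>1+a^2/3$. Thus
$$a^2<3w,\qquad\text{that is,}\qquad\beta>\lambda^2.\tag{A.5}$$

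*Step 3.* We claim that
$$\lambda>1/6.\tag{A.6}$$
Suppose not. Then $c\mu=aw<b-a$. Since $\overline{x^2}=ab-(b-a)\mu$, (A.2) gives
$$(1+w)^2\le\gamma^2\le\gamma\bar g<1+ab .$$
Therefore $\beta(2+w)<3\lambda$. By (A.4), $1-\lambda-2\lambda w<3\lambda$, so $\lambda>1/(4+2w)>1/6$. This is a contradiction.

*Step 4.* Put $\Delta_g=g(b)-g(a)$, $\Delta_k=k(a)-k(b)$ and $\omega=\Delta_g/\Delta_k$. Then
$$\bar g\,\bar k=1-\bar e+pq\Delta_g\Delta_k,\qquad \bar g^2=1+\overline{x^2}+\overline D-pq\Delta_g^2 .$$
The first identity and (A.3) give $pq\Delta_g^2\ge\omega\bar e$. The second, together with $\bar g^2\ge\gamma\bar g$ and (A.2), then gives
$$c\mu^2\le\overline D-\omega\bar e .$$
The number $\omega$ is the mean of the increasing function $\ell/k$ over $[a,b]$, with weight $xk(x)$. It is therefore at least the corresponding means over $[0,a]$ and $[0,b]$, which are the values of $(g-1)/(1-k)$ at $a$ and $b$. Lemma 1(b), Lemma 1(d) and (A.5) now give
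$$\frac{a^2w^2}{c}=c\mu^2\le\overline J\le\frac{qa^6+pb^6}{180}<\frac{a^2w^2}{20}+\frac{pb^6}{180}.$$
Substituting the expression for $p$ yields $(20-c)\lambda(1+\lambda)\beta^2<c-w$. Hence
$$w+19\lambda(1+\lambda)\beta^2<4/7.\tag{A.7}$$

*Step 5.* Let $\lambda_*\in(0,1/2)$ be the solution of
$$w=\frac{1-2\lambda_*}{\lambda_*(2-\lambda_*)}=\frac1{2\lambda_*}-\frac3{2(2-\lambda_*)}.$$
Then $\beta_1(\lambda_*)=\lambda_*^2$. Define
$$F_1(w)=w+\frac{133}{36}\Big(\frac{5-2w}{12+5w}\Big)^2,\qquad F_2(t)=\frac1{2t}-\frac3{2(2-t)}+19t^5(1+t).$$
The function $w+19t(1+t)\beta_1(t)^2$ equals $F_1(w)$ at $t=1/6$ and $F_2(\lambda_*)$ at $t=\lambda_*$.

If $\lambda\ge\lambda_*$, then (A.5) shows that the left side of (A.7) is at least $F_2(\lambda_*)$.

Otherwise $1/6<\lambda<\lambda_*$, by (A.6). Since
$$\beta_1'(t)=-\frac{2(1+w)^2}{\{2+(1-t)w\}^2},$$
the function $\beta_1$ is decreasing, concave and positive on $[1/6,\lambda_*]$. Thus $t(1+t)\beta_1(t)^2$ is log-concave there, and its minimum is at an endpoint. By (A.4), the left side of (A.7) is at least $\min\{F_1(w),F_2(\lambda_*)\}$.

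It remains to bound $F_1$ and $F_2$, which we do by one tangent line each.

- $F_1$ is convex on $[0,1]$, with $F_1(0)=3325/5184>0.64$ and $F_1'(0)=1-65170/62208>-0.05$. Hence $F_1>0.59$ on that interval.
- $F_2$ is convex on $(0,1/2]$, with $F_2(0.4)=0.584884$ and $F_2'(0.4)=-0.1115775$ exactly. Hence $F_2>0.5737$ on that interval.

Both bounds exceed $4/7=0.5714\ldots$, contradicting (A.7). ∎

### A.2 Expansion at low contrast

Let $W_2$ denote the quadratic Wasserstein distance. By the triangle inequality in $L^2$, the standard deviations of $X$ and of each $|X-s|$ are 1-Lipschitz in $W_2$. Hence so is $\sqrt{\mathcal W}$. In particular, $R$ is continuous. Since $V$ is even and increasing on $[0,\infty)$, optimal cuts tend to $0$ whenever the distribution tends to $N(0,1)$ in $W_2$.

Let $S$ be a bounded variable, independent of $Z$, with mean 0 and variance 1. Put $X=\sqrt{1-\epsilon^2}\,Z+\epsilon S$ and $a_j=\epsilon^jE\,H_j(S)/j!$, where $H_j$ are the monic Hermite polynomials for $\phi$. By Mehler's formula, $X$ has density $\phi\,(1+\sum_{j\ge3}a_jH_j)$. Two integrations by parts give
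$$E|X-s|=\sqrt r\Big\{g(s)+k(s)\sum_{j\ge3}a_jH_{j-2}(s)\Big\}.\tag{A.8}$$
The left side is analytic in $(\epsilon,s)$ near the origin, and (A.8) is its Taylor series in $\epsilon$.

At $\epsilon=0$, the objective for $\mathcal B$ in (1), divided by $r$, is $1-s^2/\kappa+O(s^4)$. The perturbation and its derivative in $s$ are $O(\epsilon^3)$. So an optimal cut is $O(\epsilon^3)$. For such $s$, the objective divided by $r$ is
$$1-s^2/\kappa+2a_3s-2a_4+6a_6+O(\epsilon^8).$$
Maximizing over $s$ gives, uniformly for $|S|$ below a fixed bound,
$$\mathcal B/r=1-2a_4+6a_6+\kappa a_3^2+O(\epsilon^8).\tag{A.9}$$

Take $S=(Y-p)/\sqrt v$ and $\epsilon^2=vd^2/(1+vd^2)$. Then $EH_4(S)=(1-6v)/v$. At $v=1/6$, we also have $\{EH_3(S)\}^2=2$ and $EH_6(S)=-4$. Therefore, locally uniformly in $p\in(0,1/2]$,
$$\frac{R(p,d)}r-1=\frac{v(6v-1)}{12}d^4+C(v)d^6+O(d^8),\qquad C(1/6)=\frac{5\kappa-3}{19440}>0,\tag{A.10}$$
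where $C$ is continuous.

### A.3 Proof of Theorem 1

(i) Suppose that $R(p,d)\ge r$, $d'>d$ and $R(p,d')\le R(p,d)$. Since $R(p,0)=r$, the maximum of $R(p,\cdot)$ over $[0,d']$ is attained at an interior point and is at least $r$. This contradicts Lemma 3, and proves monotonicity in $d$.

For monotonicity in $p$, suppose that $p<1/2$ and $R(p,d)=R_0\ge r$. Fix the cut of Lemma 2, so that $a<b$ and $qa>pb$. Put $A=V-1+R_0$ and
$$K(t)=(1-R_0)d^2-r\{g(b)-g(a)\}^2-\frac{A(a)}t-\frac{A(b)}{1-t}.$$
By (A.1), $K(p)=0$, and $K(t)>0$ implies $R(t,d)>R_0$. Lemma 1(a) and (b) show that
$$A(x)/x^2=1-r+(R_0-r)/x^2-rD(x)/x^2$$
is positive and decreasing. Hence
$$p^2q^2K'(p)=(qa)^2\frac{A(a)}{a^2}-(pb)^2\frac{A(b)}{b^2}>0 .$$
So $R(t,d)>R(p,d)$ for $t$ slightly larger than $p$. The same holds at every point of $[p,p')$ where $R(\cdot,d)\ge r$. The maximum of $R(\cdot,d)$ over $[p,p']$ is therefore attained only at $p'$.

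(ii) Taking $\mathcal E=\{Y=1\}$ in (2) gives $\tau\ge pqd^2$. Define $d_u(p)=\inf\{d>0:\tau(p,d)>u\}$. The sign property and strict monotonicity follow from (i) and the continuity of $\tau$. The strict inequalities $\tau>u$ and $\tau<u$ persist under small changes of $p$, so $d_u$ is continuous. By (A.10), for small $d>0$ we have $\tau<\kappa$ if $p<p_0$, and $\tau>\kappa$ if $p\ge p_0$. This gives the criterion for $d_\kappa(p)=0$.

(iii) As $p\uparrow p_0$, we have $d_\kappa(p)\to0$ and $1-6v\sim2\sqrt3(p_0-p)$. Setting (A.10) equal to zero gives the first formula.

For the second, fix $0<\theta<u$ and let $d^2=\theta/(pq)$. It suffices to show that $\tau(p,d)<u$ for small $p$. In (2), we may assume that $\alpha=P(\mathcal E)\le1/2$. Then
$$\frac{|\operatorname{Cov}(X,\mathbf 1_{\mathcal E})|}{\sqrt{\alpha(1-\alpha)}}\le\frac{I(\alpha)}{\sqrt{\alpha(1-\alpha)}}+\min\Big\{\sqrt\theta,\ \frac{dp}{\sqrt{\alpha(1-\alpha)}}\Big\}.$$
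The first term on the right is at most $\sqrt r$, and tends to $0$ with $\alpha$. The right side is thus at most $\sqrt r+o(1)$ for $\alpha\ge\sqrt p$, and at most $\sqrt\theta+o(1)$ for $\alpha<\sqrt p$. Hence
$$\limsup_{p\to0}R\le\frac{\max(r,\theta)}{1+\theta}<\frac u{1+u}.\qquad∎$$

### A.4 Proof of Theorem 2

Rescale so that $\sigma=1$. For a pixel that has a type, let $\widehat P$ be the empirical distribution of its neighborhood. Let $P$ be the distribution of $Z$ plus the value of $f$ at a uniformly chosen pixel of that neighborhood. Up to translation and reflection, $P$ is within $\zeta_n$ of the law of $Z+dY$ in $W_2$.

Let $\nu_j$ be the mean squared $W_2$ distance between $N(0,1)$ and the empirical distribution of $j$ draws from it, with $\nu_0=0$. This sequence is bounded and tends to $0$ (Bobkov and Ledoux 2019). Coupling the two sets of pixels separately gives
$$E\,W_2(\widehat P,P)\le2\zeta_n+(q\nu_{qm}+p\nu_{pm})^{1/2}.$$
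The right side tends to $0$ uniformly in $p$.

Also, $W_2(\widehat P,P)$ is an $m^{-1/2}$-Lipschitz function of the errors. By Gaussian concentration (Boucheron et al. 2013, Theorem 5.6), it exceeds its mean by $t$ with probability at most $e^{-mt^2/2}$. Take $t^2=8(\log n)/m$, and note that $m$ is of order $(nh_n)^2$ at all pixels. A union bound and the Borel–Cantelli lemma show that, almost surely for large $n$, all these distances lie below a deterministic sequence tending to $0$.

For $Z+dY$, (A.1) gives $\mathcal W\ge1-r$, and the variance is at most $1+d_{\max}^2/4$. The Lipschitz properties in Section A.2 therefore give (i).

For (ii), let $Q$ be the quantile function of a standardized distribution. Define
$$M(\alpha)=\int_\alpha^1Q,\qquad\mathcal U=\max_{0\le\alpha\le1}\{M(\alpha)-I(\alpha)\}.$$
A cut with lower proportion $\alpha$ explains the share $M(\alpha)^2/\{\alpha(1-\alpha)\}$ of the variance. For $\widehat P$, the function $M-I$ is convex between consecutive multiples of $1/m$. Hence $\mathcal U=U$ almost surely.

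The functional $\mathcal U$ is 1-Lipschitz in $Q\in L^2$, and it vanishes for the normal law. Conversely, suppose that $\mathcal U=0$. The usual argument for the convex order, by integration by parts, gives
$$1=\int Q^2=\int M\,dQ\le\int I\,dQ=\int Q\,\Phi^{-1}\le1 .$$
Equality in the Cauchy–Schwarz inequality forces $Q=\Phi^{-1}$. For $p,d>0$, the variable $Z+dY$ is not normal, so its value of $\mathcal U$ is positive. This value is continuous in $(p,d)$, and so is bounded away from zero on compact sets. The uniform convergence above gives (ii). ∎

### A.5 Proof of Theorem 3

Write the normalized observations as $Z_i+d_mY_i$, where the $Y_i\in\{0,1\}$ are fixed. Both the empirical and the population distributions tend to $N(0,1)$ in $W_2$, the former in probability. Their optimal cuts are therefore $o_P(1)$.

The Lipschitz class $\{|\cdot-s|:|s|\le1\}$ is Donsker. Apply asymptotic equicontinuity (van der Vaart 1998, Example 19.7 and Lemma 19.24) to each of the two groups. At any $s=o_P(1)$, the empirical and population objectives for $\mathcal B$ in (1) then differ by
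$$2\sqrt r\,m^{-1}\sum_i(|Z_i|-\sqrt r)+o_P(m^{-1/2}).$$
Evaluating at both optimal cuts shows that the two maxima differ by the same amount. The two variances differ by $m^{-1}\sum_i(Z_i^2-1)+o_P(m^{-1/2})$. Consequently,
$$\sqrt m\,\frac{\widehat R-R(p_m,d_m)}r=\frac1{\sqrt m}\sum_i\Big\{2\Big(\frac{|Z_i|}{\sqrt r}-1\Big)-(Z_i^2-1)\Big\}+o_P(1).$$
The summands have mean $0$ and variance $4/r-6=2\pi-6$. By (A.10), $\sqrt m\{R(p_m,d_m)/r-1\}\to L$ in both cases. The central limit theorem completes the proof. ∎

### A.6 Proof of Corollary 1

The vector form of (2) gives $\mathcal B(\mathbf X)=\sup_{\|\mathbf t\|=1}\mathcal B(\mathbf t^\top\mathbf X)$. In particular, $\mathcal B(\mathbf G)$ is $r$ times the largest eigenvalue of $\operatorname{Cov}\mathbf X$.

Each projection of $\mathbf X$ is a two-level mixture with contrast $|\mathbf t^\top\boldsymbol\delta|/(\mathbf t^\top\Sigma\mathbf t)^{1/2}\le d$. If $d\le d_\kappa(p)$, Theorem 1 gives $\mathcal B(\mathbf t^\top\mathbf X)\le r\operatorname{Var}(\mathbf t^\top\mathbf X)$ for every $\mathbf t$. This proves the first claim.

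For the second, take $\mathbf t=\boldsymbol\delta/\|\boldsymbol\delta\|$. This is a leading eigenvector of $\operatorname{Cov}\mathbf X$, and its projection has contrast $d>d_\kappa(p)$, so Theorem 1 applies again. ∎
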